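# SUPERPOLYNOMIAL LOWER BOUNDS FOR TRUST–REGION INTERIOR–POINT ALGORITHMS WITH COLEMAN–LI SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust–region interior–point (TRIP) algorithms treat bound constraints by the affine scaling of Coleman and Li. Their iteration counts have been expected to grow at most polynomially with the problem size. We show that this fails for strictly convex quadratic problems, even if every trust–region subproblem, including its bounds, is solved exactly. Fix positive lower bounds on the fraction–to–boundary parameters and on the trust radii. For every $d\ge3$ we construct a problem with $O(d^4)$ variables and an interior starting point, both with $O(d)$–bit rational data, for which $2^d$ exact steps do not halve the optimality gap.

We also treat truncated conjugate–gradient steps, dogleg steps, and truncated, reflected, or projected Newton steps with a Cauchy safeguard. On problems with five variables and bounded data, and from a suitable starting point, these steps need $\Omega(1/\epsilon)$ iterations to reach accuracy $\epsilon$. This order is sharp. All results assume exact arithmetic and exact Hessians.

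**Keywords.** trust–region methods, interior–point algorithms, Coleman and Li affine scaling, simple bounds, worst–case complexity, Klee–Minty cube

**AMS subject classification.** 49M37, 90C20, 90C51, 90C60

## 1. Introduction

This paper concerns the number of iterations that affine–scaling trust–region algorithms need for the problem

$$\text{minimize } f(u)\qquad\text{subject to } a\le u\le b, \tag{1.1}$$

where $a,b\in\mathbb R^n$, $a<b$, and $f$ is a strictly convex quadratic. Discretized linear–quadratic control problems with control bounds take this form once the state is eliminated.

The algorithms go back to Coleman and Li [5], [6], and they underlie widely used solvers for bound constrained problems [4]. Dennis, Heinkenschloss, and Vicente [8] extended them to problems with state equations. Heinkenschloss and Vicente [12] then analyzed inexact linear solvers. In [12, §9.2] they contrast interior–point methods with active set methods, argue that iteration counts of the former should increase at most polynomially with the dimension, and find their experiments consistent with this. Problem (1.1) is the natural test of that expectation, because path–following methods solve it in polynomial time [16].

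A TRIP algorithm could be slow for two reasons. Its subproblem solver may be too crude, or the Coleman–Li model itself may be inadequate. We show that both occur.

Our main result, Theorem 5.1, concerns the model. Suppose that every step minimizes the model exactly, subject to the trust region and the fraction–to–boundary rule. Then, from a suitable interior point, halving the optimality gap can take $2^{\Omega(n^{1/4})}$ iterations. The problem and the starting point have polynomial bit size. The fraction–to–boundary parameters and the radii may vary arbitrarily above fixed positive lower bounds. In particular, it does not help to move only a small fixed fraction of the way to the boundary.

Our second result, Theorem 6.1, concerns the usual approximate steps, including the conjugate–gradient step of [8], [12]. Their worst–case complexity in fixed dimension is of order $1/\epsilon$, which the Cauchy step alone already achieves. This is exponential in the number of digits requested.

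We know of no earlier superpolynomial lower bound for the Coleman–Li scaling. The closest work is by Heinkenschloss, Ulbrich, and Ulbrich [11], who observed that truncating a Newton step at the boundary can make it very short, and who proposed projection as a remedy. The difficulty with projecting Newton directions is classical [3]. Section 6 builds on both observations.

For Dikin's scaling, which does not depend on the sign of the gradient, Megiddo and Shub [15] showed that trajectories can follow the edges of the Klee–Minty cube [13], and Mascarenhas [14] showed that long steps can fail to converge to a solution. The exponential bounds for barrier methods in [1], [2] use data of exponential bit size. Lower bounds and mesh dependence for active set methods are studied in [7], [17].

Our main construction borrows two ideas. One is the Klee–Minty cube. The other is to delay attractive moves by structures that are repeatedly reset, as Friedmann [10] and Fearnley [9] did for strategy and policy iteration. Here the delays and resets have to be produced by a single convex quadratic, for iterates that never touch the boundary.

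Section 2 describes the algorithms and Section 3 the hard problems. Section 4 analyzes their basic building block. The lower bound for exact steps is proved in Section 5, and approximate steps are treated in Section 6. Section 7 lists what remains open.

The norm $\|\cdot\|$ is the $\ell_2$ norm, and $f_*$ is the optimal value of (1.1). When one iteration is under discussion we drop the index $k$, mark quantities at $u_{k+1}$ by a superscript $+$, and use subscripts for components.

## 2. TRIP algorithms for quadratic problems

Let $H=\nabla^2f$. At an interior point $u=u_k$ put $g=\nabla f(u)$ and

$$v_i=\begin{cases}u_i-a_i&\text{if } g_i\ge0,\\ b_i-u_i&\text{if } g_i<0,\end{cases}\qquad D=\operatorname{diag}(v_i^{1/2}),\qquad E=\operatorname{diag}(|g_i|).$$

The Coleman–Li model is

$$\Psi(s)=g^Ts+\tfrac12s^T(H+ED^{-2})s .$$

A step must satisfy

$$\|D^{-1}s\|\le\delta_k,\qquad \sigma_k(a-u)\le s\le\sigma_k(b-u), \tag{2.1}$$

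and the next iterate is $u^+=u+s$. We allow arbitrary sequences with

$$\sigma_k\in[\sigma,1),\qquad \delta_k\ge\delta_0, \tag{2.2}$$

where $\sigma\in(0,1)$ and $\delta_0>0$ are fixed.

The decoupled algorithm of [8], [12] reduces to this scheme when the state equation is linear, the objective is quadratic, the initial state is feasible, and all derivatives and solves are exact. In that case the quasi–normal component vanishes and the actual and predicted decreases agree. Hence no step is rejected and the radius never decreases.

The *exact step* is the minimizer of $\Psi$ subject to (2.1). The *Cauchy step* $s^{\mathsf c}$ is the minimizer among the nonnegative multiples of $-D^2g$ that satisfy (2.1). A step gives a *fraction of Cauchy decrease* if

$$\Psi(s)\le\beta\,\Psi(s^{\mathsf c}) \tag{2.3}$$

for a fixed $\beta\in(0,1]$. Since $f(u+s)-f(u)\le\Psi(s)$, none of these steps increases $f$.

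We will use one invariance. Under the change of variables $\tilde u=\eta u$ with $\eta>0$, the model and the bounds in (2.1) are unchanged, and the radius $\delta_k$ corresponds to the radius $\eta^{1/2}\delta_k$.

## 3. The hard problems

Decreasing $\sigma$ only enlarges the class (2.2). In Sections 3–5 we may therefore assume that $\sigma=1/q\le\delta_0$ for an integer $q\ge2$.

**3.1. Parameters.** Given $d\ge3$ and a positive integer $\tau$, put

$$L_j=(10q)^{2j},\qquad n=d+2\tau(d^2+d-1),\qquad c=\frac{\sigma}{100n^3},\qquad R=\frac{100L_d}{c}.$$

We take the least $\tau$ with

$$\tau\ge2000\,q\ln^2R. \tag{3.1}$$

For fixed $q$ we have $\ln R=O(d+\ln\tau)$. Hence $\tau=O(d^2)$, $n=O(d^4)$, and $\ln R=O(d)$. Note that $R\ge10^4n^3L_d$ and $1/R\le c/100$.

**3.2. Chains.** A *chain* of length $m$ and stiffness $K$ has $m$ nonnegative variables $x_1,\dots,x_m$, called its *nodes*. It also has a *head* $x_0$, which is an affine function of variables outside the chain. Its energy is

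$$\frac K2\sum_{i=1}^m(x_{i-1}-x_i)^2+c\sum_{i=1}^mx_i .$$

This is a discrete obstacle problem for a lightly loaded string. We write

$$T_i=K(x_{i-1}-x_i)\quad(1\le i\le m),\qquad T_{m+1}=0,$$

and call $T=T_1$ the *tension* of the chain. It is the derivative of the energy with respect to the head.

**3.3. The objective.** There are variables $z_1,\dots,z_d$, and we set $z_0=0$. Level $j$ has two *sides* $\omega=\pm1$, with

$$h_{j,\omega}=L_j+z_{j-1}-\omega z_j .$$

The inequalities $h_{j,\omega}\ge0$ describe a Klee–Minty cube. We enforce them approximately by attaching chains to the sides. Let $S_{j,\omega}$ be the sum of the tensions of the chains on side $\omega$ of level $j$.

* Side $\omega$ of level 1 has one chain, with length $\tau$, stiffness $R^5$, and head $h_{1,\omega}$. We put $\theta=S_{1,+}+S_{1,-}$.
* For $j\ge2$, side $\omega$ of level $j$ has two chains, the *plus chain* ($\nu=1$) and the *minus chain* ($\nu=-1$). They have length $j\tau$, stiffness $R^{17}$, and heads $h_{j,\omega}+\nu nR^{-17}\theta$.

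The vector $u\in\mathbb R^n$ consists of the $z_j$ and all nodes. The problem is

$$\begin{aligned}&\text{minimize}&& f(u)=z_d+(\text{sum of the chain energies})+\tfrac12R^{-3}\|u\|^2\\&\text{subject to}&& |z_j|\le R^{36},\qquad 0\le x_i\le R^{36}\ \text{ for every node}.\end{aligned} \tag{3.2}$$

All heads are affine in $u$, so $f$ is a strictly convex quadratic. We analyze (3.2) for radii $\delta_k\ge R^{17}$ and rescale at the end.

The mechanism is as follows. A variable $z_j$ can leave a side only after all nodes on that side have been lifted from their bounds, and the algorithm lifts them one per iteration. Lower levels have shorter chains, so the lowest improving level moves first. Each move reverses the sign of $\theta$, and these reversals push the partly lifted chains of the other levels back down. The iterates therefore pass through exponentially many vertices of the cube.

**3.4. The starting point.** Set $z_1=0$. In both chains of level 1 choose the nodes so that

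$$T_i=2c(m+1-i),\qquad i=1,\dots,m. \tag{3.3}$$

Then $\theta=4c\tau$. For $j=2,\dots,d$ in turn, choose $z_j$ so that the minus chain on side $+1$ has head $R^{-30}$. On that side, set each node equal to the head of its chain. On side $-1$, use (3.3).

The resulting point $u_0$ is interior. It has $z_d\le1.01L_d$, and its nodes are at most $3L_d$. For comparison, consider the feasible point with $z_1=\dots=z_{d-1}=0$, $z_d=-L_d$, and each node equal to its head. Evaluating $f$ at these two points gives

$$f(u_0)\le1.1L_d,\qquad f_*\le-0.9L_d. \tag{3.4}$$

Put $\lambda_d=1$ and $\lambda_j=S_{j+1,+}+S_{j+1,-}$ for $0\le j<d$. Thus $\lambda_0=\theta$. The following estimates hold at all iterates.

**LEMMA 3.1.** *Let $u$ be feasible with $f(u)\le1.1L_d$. Then*

$$|z_j|\le1.01L_j,\qquad\|u\|_\infty\le R/2,\qquad\|g\|_\infty\le R^{10}.$$

*In every chain, $|x_{i-1}-x_i|\le R^{-2}$ for all $i$, and the head is within $R^{-12}$ of $h_{j,\omega}$. The derivative $g_i$ with respect to a node and the derivative with respect to $z_j$ satisfy*

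$$|g_i-(c-T_i+T_{i+1})|\le2R^{-2}, \tag{3.5}$$

$$|\partial f/\partial z_j-(\lambda_j-S_{j,+}+S_{j,-})|\le R^{-2}. \tag{3.6}$$

*Proof.* Let $\Delta$ be the largest of the numbers $|x_{i-1}-x_i|$. Every head is at least $-\Delta$, and $h_{j,\omega}$ is the mean of the heads on its side. Hence $|z_j|\le L_j+|z_{j-1}|+\Delta$, and

$$1.1L_d\ge f(u)\ge-1.01L_d-d\Delta+\tfrac12R^5\Delta^2 .$$

It follows that $\Delta\le1$, and then that $|z_j|\le1.01L_j$.

The chain energies therefore sum to at most $2.2L_d$. This gives $x_i\le R/2$ and $K(x_{i-1}-x_i)^2\le R$. Thus $\Delta\le R^{-2}$, and $|T_i|$ is at most $R^3$ on level 1 and at most $R^9$ elsewhere. In particular $|\theta|\le2R^3$, which proves the claim about the heads.

Because $h_{1,+}+h_{1,-}$ is constant, $\theta$ depends only on the first nodes of the two chains of level 1. Its contribution to their derivatives is at most $R^5\cdot nR^{-17}\cdot4dR^9\le R^{-2}$. The last term of $f$ contributes at most $R^{-2}$ to each derivative. This proves (3.5), (3.6), and the bound on $g$. □

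## 4. The effect of an exact step on a chain

In this section and the next, all steps are exact and all iteration indices are less than $R$. For any function $\phi$ of the iterate, write

$$\hat\phi=\phi^+-(1-\sigma_k)\phi .$$

The lower bound in (2.1) for a node reads $\hat x_i\ge0$. Since $x_1\ge0$ and $\hat x_1\ge0$, every chain satisfies

$$T\le Kx_0,\qquad \hat T\le K\hat x_0. \tag{4.1}$$

**4.1. Optimality conditions.** By Lemma 3.1, the only bounds in (2.1) that can be active are the lower bounds of nodes. The subproblem is convex and $s=0$ is strictly feasible. Let $\mu\ge0$ be the trust–region multiplier, and put

$$r_i=(|g_i|+\mu)s_i/v_i .$$

Since $g^+=g+Hs$, the optimality conditions are $g_i^++r_i=0$ for the variables $z_j$, and

$$g_i^++r_i\ge0,\qquad\hat x_i\ge0,\qquad(g_i^++r_i)\,\hat x_i=0 \tag{4.2}$$

for the nodes.

These conditions imply $(g^++r)^Ts\le0$. Hence $\mu\|D^{-1}s\|^2\le r^Ts\le nR^{11}\le R^{12}$. If $\mu>0$, then $\|D^{-1}s\|=\delta_k\ge R^{17}$. Therefore

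$$\mu\le R^{-22}.$$

For the variables $z_j$ and for nodes with $g_i<0$ we have $v_i\ge R^{35}$, so that

$$|r_i|\le R^{-22}. \tag{4.3}$$

Together with (3.6), this gives

$$|S^+_{j,\omega}-S^+_{j,-\omega}-\omega\lambda_j^+|\le c. \tag{4.4}$$

We distinguish two kinds of nodes at $u_k$.

* A node is *loose* if $g_i<0$, or if $g_i\le kR^{-22}$ and $x_i\ge R^{-18}$.
* A node is *pinned* if $g_i\ge c/2$ and $x_i\le R^{-30}$.

A node need not be of either kind.

**LEMMA 4.1.**

(i) *A loose node has $|r_i|\le R^{-2}$. If in addition $\hat x_i\ge R^{-18}$, it is loose at $u^+$.*

(ii) *A pinned node has $x_i^+\le R^{-19}$.*

(iii) *Any node with $g_i^+\ge c/2$ has $x_i^+\le x_i$. Moreover, either $x_i^+\le(1-\sigma)x_i$ or $g_i\ge\frac32g_i^+$.*

*Proof.* (i) If $g_i<0$, use (4.3). Otherwise $|r_i|\le(k+1)R^{-22}\cdot R\cdot R^{18}\le R^{-2}$. If $\hat x_i\ge R^{-18}$, then $x_i^+\ge R^{-18}$ and $g_i^+=-r_i$. This is at most $R^{-22}$ when $g_i<0$. When $g_i\ge0$ it is at most $g_i+\mu\le(k+1)R^{-22}$, because $-s_i\le x_i=v_i$.

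(ii) If $s_i>0$, then $r_i=-g_i^+$, so $s_i\le2R^{10}x_i/c\le R^{-19}/2$.

(iii) This is clear if $\hat x_i=0$. Otherwise $r_i=-g_i^+$, and (4.3) excludes $g_i<0$. Hence

$$x_i^+=x_i\Big(1-\frac{g_i^+}{g_i+\mu}\Big).$$

If $g_i^+\ge(g_i+\mu)/2$, then $x_i^+\le x_i/2\le(1-\sigma)x_i$. If not, then $g_i\ge2g_i^+-\mu\ge\frac32g_i^+$. □

**4.2. Closing and opening.** A chain is *$l$–open* if nodes $1,\dots,l$ are loose and its other nodes are pinned. It is *closed* if $l=0$ and *open* if $l=m$.

The next lemma shows that nonpositive tension closes a chain within $\tau$ iterations, whatever its length and initial state.

**LEMMA 4.2.** *If $T^+\le0$, then $\max_{i\ge1}x_i^+\le\max_{i\ge1}x_i$. If the tension is nonpositive at $u_{k+1},\dots,u_{k+\tau}$, then the chain is closed at $u_{k+\tau}$.*

*Proof.* At a largest node of $x^+$ we have $T_i^+\le0\le T_{i+1}^+$. Hence $g_i^+>c/2$ by (3.5), and Lemma 4.1(iii) gives the first claim.

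Put $\kappa=\sigma/(22\ln R)$ and

$$P=\max_{i\ge1}\;x_i\max\{g_i,c/2\}^{\kappa}.$$

Any two values of the factor $\max\{g_i,c/2\}^\kappa$ have ratio at most $R^{11\kappa}=e^{\sigma/2}$. A node attaining $P^+$ must have $g_i^+>c/2$, since otherwise a largest node would give a greater value. Applying Lemma 4.1(iii) to this node, we get

$$P^+\le\max\{(1-\sigma)e^{\sigma/2},(2/3)^\kappa\}\,P\le e^{-0.4\kappa}P .$$

By (3.1), $0.4\kappa\tau\ge36\ln R$. After $\tau$ iterations, all nodes are therefore at most $e^{\sigma/2}R^{-35}\le R^{-30}$. At that point $T_1\le0$ and $|T_i|\le R^{-13}$ for $i\ge2$. By (3.5), every node is pinned. □

Opening proceeds one node at a time.

**LEMMA 4.3.** *Let a chain be $l$–open at $u$.*

(i) *If $l=m$, then $T\ge0$ and $T^+\le2cn$.*

(ii) *If $l=m$ and $K\hat x_0\ge\sigma/4$, then the chain is open at $u^+$ and $0\le T^+\le2cn$.*

(iii) *If $l<m$ and $K\hat x_0\ge\sigma/4$, then $Kx_0^+\le(l+1)T^++1$. If also $T^+\ge1/2$, the chain is $(l+1)$–open at $u^+$.*

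*Proof.* For $i\le l$, relations (3.5) and (4.2) and Lemma 4.1(i) give

$$T_i-T_{i+1}\ge0,\qquad T_i^+-T_{i+1}^+\le2c. \tag{4.5}$$

Summing proves (i).

Now let $K\hat x_0\ge\sigma/4$. By (4.5), $\hat T_i-\hat T_{i+1}\le2c$ for $i\le l$. Also $\hat T_{i+1}\le K\hat x_i$. Thus, for $1\le i\le l$,

$$K(\hat x_0-\hat x_i)=\hat T_1+\dots+\hat T_i\le i\,(K\hat x_i+2cn).$$

It follows that $K\hat x_i\ge\sigma/(8n)\ge1/R$, so $\hat x_i\ge R^{-18}$. By Lemma 4.1(i), nodes $1,\dots,l$ are loose at $u^+$. The first inequality of (4.5) then holds at $u^+$ as well, and so

$$0\le T_i^+-T_{i+1}^+\le2c\qquad(i\le l).$$

This proves (ii).

Let $l<m$. Lemma 4.1(ii) gives $Kx_i^+\le R^{-2}$ for $i>l$. Hence

$$Kx_0^+=T_1^++\dots+T_{l+1}^++Kx_{l+1}^+\le(l+1)T^++1 .$$

For $i\ge l+2$ we have $|T_i^+|\le R^{-2}$, and therefore $g_i^+\ge c/2$. These nodes stay pinned by Lemma 4.1(iii). Finally, if $T^+\ge1/2$, then

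$$g_{l+1}^+\le c-T^++2cn+3R^{-2}<0,$$

so node $l+1$ becomes loose. □

## 5. The lower bound for exact steps

We attach signs $\omega_1,\dots,\omega_d$ to an iterate. We call $\omega_j$ the *near side* of level $j$ and $-\omega_j$ its *far side*. Put

$$\pi_j=\omega_j\omega_{j+1}\cdots\omega_d,\qquad\pi_{d+1}=1 .$$

The iterate $u_k$ is *regular* for these signs if the following hold for all $j$.

R.1 The chains on the far side of level $j$ are open.

R.2 $h_{j,\omega_j}\le(2-\sigma)L_j+k/R$.

R.3 $|S_{j,+}|$, $|S_{j,-}|$, and $|\theta|$ are at most $1+\sigma/100$.

New signs are defined for $j=d,\dots,1$ in this order. Level $j$ is *pulled* if $\omega_j\pi_{j+1}^+=1$. If it is pulled and all chains on its near side are open, it *flips*, which means $\omega_j^+=-\omega_j$. Otherwise $\omega_j^+=\omega_j$.

**LEMMA 5.1.** *Let $u$ be regular. Suppose that every pulled level either flips or has a pinned node on its near side. Then $u^+$ is regular for the signs $\omega^+$, and*

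$$|S^+_{j,\omega_j^+}-\pi_j^+|\le\sigma/100,\qquad|\theta^+-\pi_1^+|\le\sigma/100. \tag{5.1}$$

*Proof.* We prove by downward induction that $|\lambda_j^+-\pi_{j+1}^+|\le9(d-j)cn$. This holds for $j=d$, and $9dcn\le\sigma/100$. Assume it for $j$, and write $\omega=\omega_j$. We will use

$$h_{j,+}+h_{j,-}=2L_j+2z_{j-1},\qquad|z_{j-1}|\le\sigma^2L_j/50,\qquad\sigma^2L_j\ge100. \tag{5.2}$$

*Case 1: level $j$ does not flip.* We first show that

$$h^+_{j,\omega}\le h_{j,\omega}+1/R. \tag{5.3}$$

If a chain on the near side has a pinned node, then its head satisfies $x_0^+\le R^{-19}+nR^{-2}$ and $x_0\ge-R^{-2}$. This gives (5.3).

Otherwise the level is not pulled. Lemma 4.3(i) gives $S^+_{j,-\omega}\le4cn$, so $S^+_{j,\omega}<0$ by (4.4). Some chain on the near side therefore has $T^+<0$. By Lemma 4.2, this chain satisfies

$$x_0^+\le x_1^+\le\max_{i\ge1}x_i\le x_0+nR^{-2},$$

and (5.3) follows again.

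Inequality (5.3) preserves R.2. Moreover, R.2 and (5.2) give $h_{j,-\omega}\ge\sigma L_j/2$. Hence

$$\hat h_{j,-\omega}=\sigma_kh_{j,-\omega}+(h^+_{j,-\omega}-h_{j,-\omega})\ge(0.5-0.08)\sigma^2L_j-1/R\ge2 .$$

*Case 2: level $j$ flips.* All chains of the level are open. Thus $S^+_{j,\omega}\le4cn$, and (4.4) gives $S^+_{j,-\omega}<0$. By Lemma 4.3(ii), some chain on side $-\omega$ has $K\hat x_0<\sigma/4$. Hence $\hat h_{j,-\omega}\le1$. Using (5.2) and $h_{j,\omega}\ge-1$, we obtain

$$h^+_{j,-\omega}\le1+(1-\sigma)(2L_j+\sigma^2L_j/25+1)\le(2-\sigma)L_j ,$$

which is R.2 for the new near side. For the new far side,

$$\hat h_{j,\omega}=2\sigma_kL_j+2\hat z_{j-1}-\hat h_{j,-\omega}\ge2 .$$

In both cases the new far side has $\hat h\ge2$, and its chains are open at $u$. By Lemma 4.3(ii) they are open at $u^+$, and their total tension lies in $[0,4cn]$. By (4.4), both $S^+_{j,\omega_j^+}$ and $\lambda_{j-1}^+$ are then within $9cn$ of $\omega_j^+\lambda_j^+$. This completes the induction. Since $\theta=\lambda_0$, we obtain (5.1) and R.3. □

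We next describe the chains on the new near sides. A chain *advances* if it passes from $l$–open to $(l+1)$–open.

**LEMMA 5.2.** *Under the assumptions of Lemma 5.1, consider side $\omega_j^+$ of level $j$.*

(i) *Let $j=1$. If $\pi_1^+=-1$, the chain has $T^+\le0$. If $\pi_1^+=1$ and the chain is $l$–open with $l<m$, it advances.*

*For $j\ge2$, let $A$ be the chain with $\nu=\pi_1^+$, and let $B$ be the other chain.*

(ii) *If $A$ is $l$–open with $l<m$, then $A$ advances and $B$ has $T^+\le0$.*

(iii) *If $A$ is open, it stays open. In this case $B$ has $T^+\le0$ if $\pi_j^+=-1$. If $\pi_j^+=1$ and $B$ is $l$–open with $l<m$, then $B$ advances.*

*Proof.* We begin with an observation. If a chain has $T\le1+\sigma/100$ and $T^+\ge1-\sigma/50$, then $K\hat x_0\ge\hat T\ge\sigma/4$ by (4.1). If it is $l$–open with $l<m$, it therefore advances by Lemma 4.3(iii). Together with (5.1) and R.3, this proves (i).

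Let $j\ge2$ and $\nu=\pi_1^+$. Write $T_A,T_B$ for the two tensions, and $S=T_A+T_B$. From (5.1), R.3, and (4.1) we get

$$K(\hat x_0^A-\hat x_0^B)=2n\nu\hat\theta\ge n\sigma\ge4,\qquad K(\hat x_0^A+\hat x_0^B)\ge\hat S\ge-3 .$$

Thus $K\hat x_0^A\ge1/2$.

In case (ii), Lemma 4.3(iii) and (4.1) give

$$(l+1)T_A^++1\ge K(x_0^A)^+=K(x_0^B)^++2n\nu\theta^+\ge S^+-T_A^++n .$$

Hence $(l+2)T_A^+\ge n-3\ge2(m+1)$, so $T_A^+\ge2$. Therefore $A$ advances, and $T_B^+=S^+-T_A^+<0$.

In case (iii), Lemma 4.3 shows that $A$ stays open, with $T_A\ge0$ and $0\le T_A^+\le2cn$. Consequently $T_B\le1+\sigma/100$ and $|T_B^+-\pi_j^+|\le\sigma/50$. The initial observation completes the proof. □

Call a regular iterate a *checkpoint* if

* $\pi_1=1$ and the near chain of level 1 is open, and
* the near minus chain of every level $j\ge2$ is closed.

By (3.3) and (3.5), $u_0$ is a checkpoint with all signs equal to $+1$.

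**LEMMA 5.3.** *Let $u_k$ be a checkpoint with $k+n<R$. Suppose that $\pi_j=1$ for some $j\ge2$, and take the least such $j$. Then $u_{k+(2j+1)\tau}$ is a checkpoint. In between, levels $1$ and $j$ flip once each, and no other level flips. Every level $i>j$ with $\pi_i=1$ has a pinned node on its near side at all these iterates.*

*Proof.* All chains mentioned below are on near sides. There are two stages.

*Iterations $t=1,\dots,2j\tau$.* In the first iteration, every level $i\ge2$ has a pinned node, and level 1 flips. Then $\pi_1=-1$, so the minus chains play the role of $A$ in Lemma 5.2. We claim that no further level flips in this stage, and that the following hold after iteration $t$.

* The chain of level 1 has nonpositive tension.
* The minus chain of level $i\ge2$ is $\min\{t,i\tau\}$–open.
* The plus chain of level $i\ge2$ has nonpositive tension if $t\le i\tau$ or $\pi_i=-1$. Otherwise it is $(t-i\tau)$–open.

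This follows by induction from Lemmas 5.1 and 5.2. Indeed, Lemma 4.2 shows that the plus chain of level $i$ is closed at $t=i\tau$. A level with $\pi_i=1$ has $i\ge j$, and it retains a pinned node as long as $t<2i\tau$. Thus the hypothesis of Lemma 5.1 holds in each iteration.

At $t=2j\tau$, both chains of level $j$ are open, and the chain of level 1 is closed by Lemma 4.2. Consider the plus chain of a level $i\ne j$. Either it is closed by Lemma 4.2, or $i>j$ and it is $(2j-i)\tau$–open. In both cases it has at least $\tau$ pinned nodes.

*The next $\tau$ iterations.* In the first of these, level $j$ flips. Then $\pi_j=-1$ and $\pi_1=1$, so the plus chains play the role of $A$.

Before each iteration of this stage, the chain of level 1 and the plus chains of the levels $i\ne j$ still have a pinned node. Hence no other level flips, and each of these chains advances. The plus chain on the new near side of level $j$ is open by R.1, and it stays open.

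By Lemma 5.2, all minus chains have nonpositive tension after each of these $\tau$ iterations. At the end they are closed by Lemma 4.2, and the chain of level 1 is open. □

**THEOREM 5.1.** *Fix $\sigma\in(0,1)$ and $\delta_0>0$. For every $d\ge3$ there are a strictly convex quadratic problem (1.1) and an interior point $u_0$ with the following properties.*

(i) *There are $n=O(d^4)$ variables, each restricted to $[0,1]$ or $[-1,1]$. The coefficients of $f$ and the components of $u_0$ are rational numbers with $O(d)$ bits. The implied constants depend only on $\sigma$ and $\delta_0$.*

(ii) *For all parameters satisfying (2.2), the iterates generated from $u_0$ by exact steps satisfy*

$$f(u_k)-f_*\ge\tfrac89\,\big(f(u_0)-f_*\big)\qquad\text{for all }k\le2^d .$$

*Proof.* Consider (3.2) with radii at least $R^{17}$. At a checkpoint, define

$$N=\sum_{j\ge2:\ \pi_j=1}2^{j-2}.$$

Initially $N=2^{d-1}-1$. In Lemma 5.3, $\pi_j$ changes from $1$ to $-1$, the signs $\pi_2,\dots,\pi_{j-1}$ change from $-1$ to $1$, and the higher ones are unchanged. So $N$ decreases by exactly one.

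It follows that $j<d$ in the first $2^{d-2}-1$ applications of the lemma. Each application covers between $5\tau$ and $n$ iterations. Together they cover at least $2^d$ iterations, and all indices stay below $2^dn<R-n$.

Throughout this time, side $+1$ of level $d$ has a pinned node. Hence $h_{d,+}\le1$ by Lemma 3.1, and

$$f(u_k)\ge z_d=L_d+z_{d-1}-h_{d,+}\ge0.9L_d .$$

By (3.4), the total decrease is at most $0.2L_d$, while $f(u_0)-f_*\ge1.8L_d$. This is the inequality in (ii).

Finally, change variables to $\tilde u=R^{-36}u$. A radius of at least $\delta_0\ge1/q$ in the new variables corresponds to a radius of at least $R^{18}/q\ge R^{17}$ in the old ones. Statement (i) follows from Sections 3.1 and 3.4. □

The proof shows that on these problems the algorithm behaves like a block active set method. That method fixes each variable that is at a bound and whose multiplier has the correct sign. It then minimizes $f$ exactly over the remaining variables, subject to their bounds.

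**COROLLARY 5.1.** *From a suitable feasible point, this active set method also satisfies the inequality of Theorem 5.1(ii) on problem (3.2).*

*Proof.* Replace $R^{-30}$ by $0$ in the starting point and in the definition of a pinned node, and put $\sigma_k=1$ and $r=0$. The variables $z_j$ and the loose nodes are not fixed, so they satisfy the optimality conditions of Section 4.1. Pinned nodes stay at zero, and $g_i^+>0$ implies $x_i^+=0$. Hence Lemma 4.1 holds, and nonpositive tension closes a chain in one iteration. The remaining arguments are unchanged. □

## 6. The lower bound for approximate steps

Implementations usually solve the subproblem only approximately. Let

$$p=-(H+ED^{-2})^{-1}g$$

be the Newton step. We consider three types of steps, all subject to (2.1).

S.1 A nonnegative combination of $-D^2g$ and $p$. This includes the Cauchy step, dogleg steps, and truncated Newton steps.

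S.2 The conjugate–gradient step of [12, Algorithm 3.1]. This iteration starts along $-D^2g$ and stops as soon as it would cross a constraint in (2.1).

S.3 A step that satisfies (2.3) and for which there is $t\in[0,1]$ with $s_i=tp_i$ whenever $a_i<u_i+p_i<b_i$. The remaining components are arbitrary.

Type S.3 includes searches along the reflective path [6] and the projected path [11], up to the full Newton step and followed by a step back into the interior. An algorithm that falls back on the Cauchy step when such a search fails (2.3) uses only types S.1 and S.3.

For convenience we assume $\delta_0\ge1$. Other values reduce to this case by the scaling in Section 2. Let $\Lambda=10^4/(\beta\sigma)$ and

$$\begin{aligned}f(u)={}&u_1+\tfrac\epsilon2u_1^2+\tfrac\Lambda2(u_2-u_3)^2+\epsilon(u_5+u_5^2)\\&+\epsilon^2\big[2(u_2+u_3+u_4)^2+2u_4^2-u_2-u_3-4u_4\big].\end{aligned} \tag{6.1}$$

This function is strictly convex. The feasible set is $[0,1]^2\times[-1,1]^3$, and the starting point is $(\epsilon^3,\epsilon^2,\epsilon^2,0,0)$. The initial gap is $\epsilon/4+O(\epsilon^2)$.

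**THEOREM 6.1.** *Let $\epsilon>0$ be sufficiently small, depending only on $\beta$ and $\sigma$. For problem (6.1) and the starting point above, every sequence of steps of types S.1–S.3 leaves a gap of at least $0.16\,\epsilon$ at all iterations $k\le\beta\sigma/(1000\,\epsilon)$.*

*Proof.* We show by induction that, in this range of $k$, all earlier steps are of type S.1 and the components of the current iterate satisfy

$$u_1\le\epsilon^3,\qquad u_2=u_3\le(k+1)\epsilon^2,\qquad0\le u_4\le2\epsilon,\qquad-0.1\le u_5\le0. \tag{6.2}$$

The theorem follows from (6.2), because the gap is at least $\epsilon(u_5+1/2)^2$.

*The two directions.* Under (6.2) we have $g_2=g_3\in[-\epsilon^2,0)$, $g_4\in[-4\epsilon^2,0)$, and $v_2=v_3$. By symmetry, $p_2=p_3$. Up to $O(\epsilon)$ in the coefficients, the Newton equations for this block are

$$9p_2+4p_4=1,\qquad8p_2+12p_4=4 .$$

Thus $p_2=p_3=-1/19+O(\epsilon)$ and $p_4=7/19+O(\epsilon)$. Also $-u_1<p_1<0$ and $-1/2<p_5<0$. In particular $\|D^{-1}p\|<1$, so $p$ is also the solution of the trust–region subproblem without bounds.

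Let $w=-D^2g$. Since $w_2=w_3$, we have

$$-g^Tw\ge v_5g_5^2\ge\epsilon^2/2,\qquad w^T(H+ED^{-2})w=O(\epsilon^3).$$

The minimizer of $\Psi$ along $w$ therefore has step length $\Omega(1/\epsilon)$. But the bound on the first component is reached at step length $\sigma_k/g_1\in[\sigma/2,1]$, inside the trust region. Hence step S.2 equals $s^{\mathsf c}$, and

$$-\Psi(s^{\mathsf c})\ge\sigma\epsilon^2/8. \tag{6.3}$$

*Type S.3 cannot occur.* Such a step has $s_i=tp_i$ for $i=3,4,5$. Put $e=s_2-s_3$. From $s_2\ge-u_2$ and $s_3\le-t/20$ we get $t\le20(e+u_2)$. Therefore

$$\begin{aligned}-\Psi(s)&\le2\epsilon^3+\epsilon^2|e|+\epsilon t-\tfrac\Lambda2e^2\\&\le2\epsilon^3+20\epsilon u_2+21\epsilon|e|-\tfrac\Lambda2e^2\\&\le\big(22\epsilon+20k\epsilon+221/\Lambda\big)\epsilon^2<\beta\sigma\epsilon^2/8 .\end{aligned}$$

By (6.3), this contradicts (2.3).

*Type S.1 preserves (6.2).* Let $s=\alpha w+tp$ with $\alpha,t\ge0$. Feasibility of the first component forces $\alpha\le1$. The step decreases $u_1$, keeps $u_2=u_3$, and satisfies

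$$s_2\le\epsilon^2-t/20,\qquad0\le s_4\le4\epsilon^2+t,\qquad-\epsilon-t\le s_5\le0 .$$

Since $u_2$ stays positive, the coefficients $t$ of the first $k$ steps sum to at most $20(k+1)\epsilon^2\le\epsilon$. Summing the displayed inequalities gives (6.2). □

The order $1/\epsilon$ cannot be increased, as a standard argument shows.

**THEOREM 6.2.** *In (1.1), let $b_i-a_i\le\rho$ for all $i$, and let $\|\nabla f\|_\infty\le\Gamma$ on the feasible set. If all steps satisfy (2.1)–(2.3), then*

$$f(u_k)-f_*\le\frac{2n\rho}{\beta\alpha k},\qquad\text{where }\ \alpha=\min\Big\{\frac1{\rho\|H\|+\Gamma},\ \frac\sigma\Gamma,\ \frac{\delta_0}{\Gamma\sqrt{n\rho}}\Big\}.$$

*Proof.* The step $-\alpha D^2g$ satisfies (2.1) and decreases $\Psi$ by at least $\frac\alpha2\|Dg\|^2$. By convexity, the gap $e_k=f(u_k)-f_*$ is at most $\sum_iv_i|g_i|\le\sqrt{n\rho}\,\|Dg\|$. Hence $e_{k+1}\le e_k-\beta\alpha e_k^2/(2n\rho)$. So $1/e_k$ increases by at least $\beta\alpha/(2n\rho)$ in each iteration. □

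For (6.1), the quantities $n$, $\rho$, $\|H\|$, and $\Gamma$ are bounded independently of $\epsilon$. Thus the worst–case complexity of steps S.1–S.3 with a fraction of Cauchy decrease is $\Theta(1/\epsilon)$.

## 7. Conclusions and future work

On strictly convex quadratic problems with bounds, the usual approximate TRIP steps can need a number of iterations that is exponential in the number of digits requested. Solving the subproblems exactly does not give a polynomial algorithm either. The cause is that the Coleman–Li model holds a variable near a bound until its own derivative changes sign, so information can be forced to spread one variable per iteration.

Three limitations remain. First, our starting points are close to the boundary, although they have polynomial bit size. We do not know whether exact steps are polynomial from the center of the box. Second, condition (2.3) admits many steps, and we have not excluded that some other rule satisfying it is polynomial. Third, the hard problems are not discretizations of one fixed control problem, so they do not contradict the iteration counts observed in [12]. They do show that a proof of such behavior must use properties of the particular problem or starting point.
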